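# Best Arm Identification with Noisy Quantum Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless quantum oracles speed up best arm identification (BAI) in two ways. The dependence on the gap improves from $\Delta^{-2}$ to $\Delta^{-1}$, and querying $m$ of the $K$ arms in superposition saves a factor $\sqrt m$. We determine when these speedups survive if the arms are independent noisy channels.

Suppose the best arm suffers an arbitrary fault with probability $\gamma$, and the other arms are copies of an arbitrary channel. Up to a factor $O(\log^2(2m))$, the query complexity is
$$\frac K{\kappa_m}\left(\frac1{\sqrt m}+\frac{\gamma}{\gamma+\kappa_m}\right),$$
where $\kappa_m$ is the value of a semidefinite program. For any two fixed channels, the $\sqrt m$ speedup survives if and only if the best arm is noiseless on some input on which the other arms act differently. The other arms may be arbitrarily noisy. For Bernoulli oracles with unknown means, under noise that can disturb every input, we show that there are exactly three instance-dependent complexities. In one of them, single-arm queries give no quantum advantage, while superposition gives a speedup linear in $m$.

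## 1 Introduction

BAI asks for the best of $K$ arms using as few queries as possible. With noiseless superposition access to all arms, it has a quadratic quantum speedup (Casalé et al. 2020; D. Wang et al. 2021). X. Wang et al. (2025) split this speedup into two parts by introducing the *$m$-constrained oracle*, which queries a classically chosen set of $m$ arms in superposition. For equal gaps, the complexity falls from $K/\Delta^2$ to about $K/(\sqrt m\,\Delta)$.

Their motivating task is to select the best link in a quantum network. Links are noisy, and the best link is often just the least noisy one. Their theorems, however, concern unitary oracles, and in their noisy simulation the largest $m$ fails altogether. They single out constrained oracles under noise as needing study.

We ask what superposition over $m$ noisy arms is worth to a learner with an ideal quantum computer. Our contributions are as follows.

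- **A formula for the query complexity** (Theorems 1 and 2). It holds for every $m$, with constants independent of the channels and their dimensions. The lower bound covers all adaptive algorithms.
- **A criterion for the search speedup** (Theorem 3). For any two fixed channels, the complexity is either $\tilde\Theta(K/\sqrt m)$ or $\Theta(K)$, and a linear-algebra test decides which. One perfect link among $K$ completely decohering links can be found in $O(\sqrt K\log K)$ queries. One decohering link among perfect links needs $\Omega(K)$.
- **A classification of noisy Bernoulli oracles** (Theorem 4). The means are unknown and the gaps are arbitrary. Under random over-rotation, equal gaps cost $\tilde\Theta(K/\Delta+K/(m\Delta^2))$. So superposition can save a factor $m$ under noise, although it saves only $\sqrt m$ without noise.

| Arms | Query complexity, up to logarithms |
|---|---|
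| Noiseless Bernoulli oracles (X. Wang et al. 2025) | $K/(\sqrt m\,\Delta)$ |
| Best arm with fault rate $\gamma$, others arbitrary | $\frac K{\kappa_m}\big(\frac1{\sqrt m}+\frac\gamma{\gamma+\kappa_m}\big)$ |
| Links with loss probabilities $\gamma$ and $\gamma+\Delta$ | $K/(\sqrt m\,\Delta)+K\gamma/\Delta^2$ |
| Bernoulli oracles with phase flips | $K/\Delta$ |
| Bernoulli oracles with random over-rotation | $K/\Delta+K/(m\Delta^2)$ |
| Bernoulli oracles with depolarization or erasure | $K/\Delta^2$ |

Table 1: Complexities for equal gaps. In the last three rows the noise rate is a fixed constant.

**Related Works.** Linear lower bounds for noisy search are known in particular models. These include an oracle that sometimes does nothing (Regev and Schiff 2008) and noise on the whole query register (Rosmanis 2023). Closest to our setting, Buchholz, Kübler, and Schölkopf (2023) rule out a BAI speedup when rewards are resampled at each query, and remark that general impossibility results will be difficult. Demkowicz-Dobrzański and Markiewicz (2015) note the lack of a characterization of the noise that destroys the search speedup. Theorem 3 gives one for noise acting independently on the items. Shen and Choi (2026) recover quantum advantage under a different noise model, acting on the qubits of a Boolean oracle, using deliberately weak queries.

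Our description of channels in superposition is that of Oi (2003) and Chiribella and Kristjánsson (2019). Locating one different channel is also called channel-position finding (Zhuang and Pirandola 2020).

Several ideas come from earlier work.

- Optimizing over contractions on the environment is a standard route to channel lower bounds (Yuan and Fung 2017; Huang et al. 2025). Damping the comparison state follows Regev and Schiff.
- Zhou and Jiang (2021) reduce channel estimation to a logical qubit, and decide Heisenberg scaling by a span condition. Theorem 4 refines that condition.
- Spreading a probe over many channel uses is error filtration (Gisin et al. 2005), which Huang and Lupo (2023) apply to sensing.
- Our search routine is a many-arm relative of interaction-free measurement (Kwiat et al. 1995).

## 2 Model

### 2.1 Preliminaries

The spaces describing arms are finite dimensional. Operator norms are spectral norms, and a *contraction* has norm at most one. Logarithms have base two. We omit tensor factors of the identity.

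The learner has unlimited noiseless quantum memory and may measure and adapt between queries. Only queries are counted.

### 2.2 Noisy Quantum Oracles

An *arm* is an isometry $V:\mathcal H\to\mathcal H'\otimes\mathcal E$. It takes a probe to an output and an environment. An arm that is not probed leaves its environment in a fixed unit vector $e$. Write
$$V=A\otimes e+J,\qquad A=(I\otimes e^\dagger)V .$$
The contraction $A$ is the part of the arm that leaves no trace in the environment.

To query, the learner classically *loads* a set $\mathcal S$ of at most $m$ arms. The oracle acts by
$$|k\rangle\psi\mapsto|k\rangle V^{(k)}\psi\otimes e^{\otimes(\mathcal S\setminus k)}\quad(k\in\mathcal S),\qquad |\bot\rangle\mapsto|\bot\rangle\otimes e^{\otimes\mathcal S}.\tag{1}$$
Environments are fresh for each query and are never accessible. The idle index $\bot$ provides controlled access. Noiseless rotations give the oracle of X. Wang et al. (2025). An arm that applies a unitary $U_\omega$ with probability $p_\omega$ has $V=\sum_\omega\sqrt{p_\omega}\,U_\omega\otimes|\omega\rangle$ and $e=\sum_\omega\sqrt{p_\omega}\,|\omega\rangle$.

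An arm has *fault rate* $\gamma\in[0,1]$ if $A^\dagger A=(1-\gamma)I$. Such an arm applies an isometry with probability $1-\gamma$ and an arbitrary faulty channel otherwise. This covers Pauli noise, erasure, and all arms with a one-dimensional probe. At $\gamma=1$ it covers every channel whose use is always recorded by the environment.

## 3 BAI with General Noisy Arms

In this section one arm equals $V_1$, the other $K-1\geq1$ arms equal $V_0$, and both types are known. For $1\le m\le K$, let $Q$ be the least number of queries that finds the position of $V_1$ with probability at least $2/3$.

For a contraction $W$ on $\mathcal E$, put $w=\langle e,We\rangle$ and $C=V_0^\dagger WV_1$. Define
$$\kappa_m=\min_{\|W\|\le1}\ \max\big\{\,m|1-w|,\ \|I-C\|\,\big\}.\tag{2}$$
This is a semidefinite program. Taking $W=ee^\dagger$ shows that
$$\kappa_m\le\sigma:=\|I-A_0^\dagger A_1\|\le2 .$$
We assume $\kappa_1>0$, since otherwise Lemma 4 shows that no algorithm exists. When $V_1$ has fault rate $\gamma$, put
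$$T_m=\frac K{\kappa_m}\left(\frac1{\sqrt m}+\frac\gamma{\gamma+\kappa_m}\right).$$

### 3.1 Key Quantum Subroutines

**Testers that rarely probe.** Let $\hat V$ extend $V$ to $\mathbb C|\bot\rangle\oplus\mathcal H$ by $|\bot\rangle\mapsto|\bot\rangle e$. A *$u$-tester* consists of an ancilla, a unitary $R$ on the output and ancilla, and two inputs
$$\chi^x=\sqrt{1-u}\,\star+\sqrt u\,\xi^x,\qquad x\in\{0,1\}.$$
Here $\star$ is a unit vector with idle index, and $\xi^0,\xi^1$ are unit vectors orthogonal to $\star$. Each input probes the arm with probability at most $u$. The *response* of an arm is
$$z(V)=\langle\hat V\chi^0,R\hat V\chi^1\rangle .$$

**Lemma 1** (Existence of testers). *For any arms $V_0,V_1$ and $0<u\le1/m$, there is a $u$-tester such that, with $h=u\kappa_m/12$,*
$$|z(V_0)-z(V_1)|=h,\qquad |1-z(V_i)|\le h\quad(i=0,1).$$

**Multiplexed estimation (`MultiEst`).** A query carries only one probe. Nevertheless, $m$ testers can share it by using a common vector $\star$.

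**Lemma 2** (Performance of `MultiEst`). *There is an absolute constant $c_0\in(0,1)$ with the following property. Fix a $u$-tester with $u=c_0/m$, a known $h\le u$, and at most $m$ arms whose responses satisfy $|1-z|\le h$. With probability at least $1-\delta$, all their responses can be estimated to within $h/40$ using $O(h^{-1}\log(2m/\delta))$ queries in total.*

**Search among noisy arms (`Sieve`).** Amplitude amplification needs to undo its tests, which is impossible on noisy arms. Algorithm 1 discards failed tests instead. It arranges that a failure reveals nothing about the part of the state that it keeps.

Let $|\mathcal S|=q^2$, $\upsilon=q^{-1}\sum_{k\in\mathcal S}|k\rangle$, and $x\wedge y=(x\otimes y-y\otimes x)/\sqrt2$. Define a map from one index register to two:
$$|\bot\rangle\mapsto\frac{|\bot,\bot\rangle+\upsilon\wedge\bot}{\sqrt2},\qquad
|k\rangle\mapsto\frac{k\wedge\bot-q^{-1}|\bot,\bot\rangle+\upsilon\wedge k}{\sqrt2}.\tag{3}$$

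**Algorithm 1** `Sieve`

1. Initialize an index register to $|\bot\rangle$.
2. Repeat for at most $4q$ rounds, stopping once $q$ rotations have been counted:
   - Apply (3), and run the test of Appendix A.3 on each of the two registers.
   - If both pass, apply a unitary that fixes $|\bot,\bot\rangle$ and sends $k\wedge\bot$ to $|k,\bot\rangle$. Keep the first register and count one rotation.
   - If exactly one passes, keep it. If neither passes, keep the first.
3. Measure the kept register and return the result.

**Lemma 3** (Performance of `Sieve`). *Let $|\mathcal S|=q^2\le m$, let $\phi,\phi'$ be unit vectors, and let $0<s\le2$. Suppose one arm $k^*\in\mathcal S$ has $A\phi=a\phi'$ with $a\in[1-\gamma,1]$, and every other arm has $|1-\langle\phi',A\phi\rangle|\ge s$. There is an absolute constant $c_1>0$ such that, if $q\gamma\log(2m)\le c_1s$, then `Sieve` returns $k^*$ with probability at least $1/16$ using $O(q\log(2m)/s)$ queries. At no greater cost, one can decide with error at most $1/3$ whether a given arm is $k^*$.*

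In this lemma the other arms may be unknown and different from one another.

### 3.2 Query Complexity Upper Bound

The algorithm covers the arms by blocks and obtains a few candidates from each. It uses `Sieve` when $\kappa_m$ is much larger than $\gamma$, and `MultiEst` otherwise. It then selects among the candidates by classical elimination.

**Theorem 1** (Upper bound). *For arbitrary $V_0,V_1$, we have $Q=O(K\log(2m)/\kappa_m)$. If $V_1$ has fault rate $\gamma$, then $Q=O(T_m\log^2(2m))$. The constants are absolute.*

### 3.3 Query Complexity Lower Bound

The lower bound charges separately for loading an arm and for probing it. For $\lambda>0$ and $\eta\geq0$, call $(V_0,V_1)$ *$(\lambda,\eta)$-close* if some contraction $W$ satisfies
$$2|1-w|\le\eta,\qquad (I-C)^\dagger(I-C)\preceq\lambda\big(\eta I+I-V_1^\dagger W^\dagger WV_1\big).\tag{4}$$

**Lemma 4** (Changing one arm). *Let arm $k$ equal $V_0$ in a reference instance, and form an alternative by changing it to $V_1$. Suppose the pair is $(\lambda,\eta)$-close. Consider an algorithm with a bounded number of queries. Suppose it outputs an arm other than $k$ with probability at least $1/2$ on the reference, and at most $1/3$ on the alternative. Then*
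$$\lambda U_k+40\eta N_k\ge1/125 .$$
*Here, on the reference, $N_k$ is the expected number of queries that load $k$, and $U_k$ is the sum over queries of the probability that the index equals $k$.*

**Theorem 2** (Lower bound). *For arbitrary $V_0,V_1$, we have $Q=\Omega(K/(\sqrt m\,\kappa_m))$. If $V_1$ has fault rate $\gamma$, then $Q=\Omega(T_m)$. The constants are absolute.*

For example, a link with loss probability $p$ has a one-dimensional probe and
$$V=\sqrt{1-p}\,|\text{ok}\rangle e+\sqrt p\,|\text{lost}\rangle e_1,\qquad e_1\perp e .$$
Take $p=\gamma$ for the best link and $p=\gamma+\Delta\le1/2$ for the others. Then $W=I$ is optimal in (2), and $\kappa_m=\Theta(\Delta^2/(\gamma+\Delta))$. This gives the third row of Table 1.

### 3.4 When the Search Speedup Survives

The next theorem makes no assumption on the noise of either arm.

**Theorem 3** (Dichotomy). *Fix any two arms with $\kappa_1>0$. Suppose there is a unit probe $\phi$ with*
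$$\|A_1\phi\|=1\quad\text{and}\quad A_0\phi\ne A_1\phi .\tag{5}$$
*Then $Q=\Omega(K/\sqrt m)$ and $Q=O(K\log(2m)/\sqrt m)$. If there is no such probe, then $Q=\Theta(K)$ for every $m$. The constants depend only on the two arms.*

The oracle of Regev and Schiff violates (5), because its marked item is noisy. Exchanging the behavior of its marked and unmarked items restores the quadratic speedup.

## 4 BAI with Noisy Bernoulli Oracles

We now let the means $\mu_k=\sin^2\theta_k$ be unknown, with $\pi/2>\theta_1>\theta_2\ge\dots\ge\theta_K>0$. The learner does not know this order. Put $\Delta_k=\theta_1-\theta_k$. For means in $[1/4,3/4]$, these are the usual gaps up to constants.

The Bernoulli oracle is the rotation $e^{-i\theta Y}$, where $Y$ is the Pauli matrix. We follow it by known noise, described by an arm $F$ with a qubit input:
$$V_\theta=Fe^{-i\theta Y}.$$
We make two assumptions. The noise can disturb every probe, meaning $\|(I\otimes e^\dagger)F\|<1$. Also, its channel maps $|0\rangle$ and $|1\rangle$ to different states.

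Define two real vector spaces, with $M$ ranging over Hermitian operators on $\mathcal E$:
$$\mathcal L=\{F^\dagger MF:\langle e,Me\rangle=0\},\qquad \mathcal L_0=\{F^\dagger MF:Me=0\}\subseteq\mathcal L .$$
With sums over $k\ge2$, put
$$H_m=\begin{cases}\sum_k\Delta_k^{-1}&\text{if }Y\notin\mathcal L,\\[2pt]
\sum_k\Delta_k^{-1}+\frac1m\sum_k\Delta_k^{-2}+\Delta_2^{-2}&\text{if }Y\in\mathcal L\setminus\mathcal L_0,\\[2pt]
\sum_k\Delta_k^{-2}&\text{if }Y\in\mathcal L_0 .\end{cases}$$

### 4.1 Algorithm Design

We use batched elimination, as in `Q-Elim` of X. Wang et al. (2025). Each surviving arm has an interval containing its angle, and each batch halves these intervals. An arm is removed when its interval lies strictly below that of another survivor. The difference is that `MultiEst` refines up to $m$ intervals with the same queries.

### 4.2 Query Complexity Bounds

**Theorem 4** (Trichotomy). *With constants depending only on $F$:*

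1. *With probability at least $1-\delta$, the algorithm returns the best arm within $O\big(H_m\log(K\log(4/\Delta_2)/\delta)\big)$ queries.*
2. *Suppose an algorithm returns a wrong arm with probability at most $1/3$ on every instance. If, on a given instance, it returns the best arm within $T$ queries with probability at least $1/2$, then $T=\Omega(H_m)$.*

All three cases occur. Let $F=\sqrt{1-p}\,I\otimes e+\sqrt p\,P\otimes e_1$, where $P$ is a Pauli matrix and $0<p<1/2$. Then $\mathcal L=\operatorname{span}\{I,P\}$ and $\mathcal L_0=\operatorname{span}\{I\}$.

- Bit flips or phase flips give the first case.
- The choice $P=Y$ gives the second. It describes independent over-rotations by $\pm\alpha$, with $\sin^2\alpha=p$.
- Depolarizing noise gives the third, because it has both $X$ and $Z$ faults and $Y=iXZ$. So does erasure, for which $\mathcal L_0$ contains every Hermitian matrix.

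## 5 Conclusion

Superposition over noisy arms helps through two mechanisms. Search saves up to $\sqrt m$, and requires only the best arm to be nearly noiseless. Multiplexed estimation saves up to $m$, and can work when every arm is noisy. Theorems 1 and 2 show that the better of the two is optimal, up to logarithms, whenever the best arm has a fault rate.

Some questions remain open. If the fault probability of the best arm depends on the probe, as in amplitude damping, Theorem 3 gives the dependence on $K$ and $m$ but not the joint dependence on a shrinking gap. We have not optimized the dependence on the confidence. Correlated noise and noisy memory are outside our model.

# Appendix

Appendix A analyzes the subroutines. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Proofs of Key Lemmas

### A.1 Proof of Lemma 1

For operators $P,P'$ into an output space tensored with an environment $\mathcal F$, write $[P,P'](X)=\operatorname{tr}_{\mathcal F}(PXP'^\dagger)$. We use three standard facts (Kitaev, Shen, and Vyalyi 2002; Watrous 2018).

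- The diamond norm of a linear map $\Phi$ is the maximum of $|\operatorname{tr}[R(\Phi\otimes\mathrm{id})(xy^\dagger)]|$ over unit vectors $x,y$ and unitaries $R$.
- It also equals the infimum of $\|P\|\|P'\|$ over representations $\Phi=[P,P']$.
- If $[P,P]=[P',P']$, then $P$ and $P'$ differ by a unitary on a common enlargement of their environments.

Put $\mathcal N_i=[\hat V_i,\hat V_i]$, $\omega=(1-\mathrm i)/2$, and $\lambda=\kappa_m/8\le1/4$. Define
$$\Psi=\bar\omega\mathcal N_0+\omega\mathcal N_1,\qquad \Theta=\lambda\big(m^{-1}|\bot\rangle\langle\bot|\oplus I_{\mathcal H}\big),\qquad \Gamma=(I+\Theta)^{-1/2}.$$

**Step 1. The map $X\mapsto\Psi(\Gamma X\Gamma)$ has diamond norm at least one.**

Suppose not. Then $\Psi=[P_0,P_1]$ with $P_i^\dagger P_i\preceq I+\Theta$. Since $\Psi$ preserves the trace, $P_1^\dagger P_0=I$. Set
$$D=(P_0-P_1)/\sqrt2,\qquad G_0=\omega P_0+\bar\omega P_1,\qquad G_1=\bar\omega P_0+\omega P_1 .$$
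Then
$$0\preceq D^\dagger D=\tfrac12(P_0^\dagger P_0+P_1^\dagger P_1)-I\preceq\Theta .$$
In particular $P_i^\dagger P_i\succeq I-\Theta$. Expanding gives
$$G_1-G_0=\mathrm i\sqrt2D,\qquad G_0^\dagger G_1=I+\mathrm iM,\qquad -\Theta\preceq M\preceq\Theta,\tag{6}$$
where $M=\frac12(P_0^\dagger P_0-P_1^\dagger P_1)$.

Taking adjoints shows that $[P_1,P_0]=\omega\mathcal N_0+\bar\omega\mathcal N_1$. Hence
$$\mathcal N_0=\omega[P_0,P_1]+\bar\omega[P_1,P_0]=[G_0,G_0]-[D,D],$$
and likewise $\mathcal N_1=[G_1,G_1]-[D,D]$. So $G_i$ and $\hat V_i\oplus D$ represent the same completely positive map. By the third fact,
$$G_i=B_i\hat V_i+B_i'D,$$
where $B_i,B_i'$ are isometries into a common environment and have orthogonal ranges.

Take $W=B_0^\dagger B_1$. Then
$$\hat V_0^\dagger W\hat V_1=G_0^\dagger G_1-D^\dagger B_0'^\dagger G_1-G_0^\dagger B_1'D+D^\dagger B_0'^\dagger B_1'D .$$
We have $B_i'^\dagger G_i=D$. By (6), each middle term therefore has the form $D^\dagger ZD$ with $\|Z\|\le1+\sqrt2$. It follows that, for all $x,y$,
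$$|\langle x,(I-\hat V_0^\dagger W\hat V_1)y\rangle|\le(4+2\sqrt2)\,\|\Theta^{1/2}x\|\,\|\Theta^{1/2}y\| .$$
The idle block gives $|1-w|\le7\lambda/m$, and the probe block gives $\|I-C\|\le7\lambda$. Thus $\kappa_m\le7\kappa_m/8$, a contradiction.

**Step 2. Extract two inputs.**

Take maximizing vectors in the first fact, apply $\Gamma$, and normalize. This gives unit vectors $\chi^0,\chi^1$ and a unitary $R$. Put $z_i=\langle\hat V_i\chi^0,R\hat V_i\chi^1\rangle$, $\tau_x=\langle\chi^x,\Theta\chi^x\rangle$, and $\tau=\max_x\tau_x\le1/4$. By Step 1,
$$\left|\frac{z_0+z_1}2+\mathrm i\,\frac{z_0-z_1}2\right|\ge\sqrt{(1+\tau_0)(1+\tau_1)}\ge1+\frac\tau3 .$$

Multiply $R$ by a phase so that $(z_0+z_1)/2\in[0,1]$, and let $g=|z_0-z_1|$. The inequality gives $g\ge2\tau/3$ and $1-(z_0+z_1)/2\le g/2$. Hence $|1-z_i|\le g$.

Let $E$ be the larger of the two inputs' probabilities of probing the arm. Then $\tau\ge\lambda\max\{E,1/m\}$, so
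$$g\ge\frac{\kappa_m}{12}\max\{E,1/m\}.$$

**Step 3. Dilute.**

Let $p=h/g$, so that $p\le um\le1$ and $pE\le u$. Replace $\chi^x$ by $\sqrt{1-p}\,\star+\sqrt p\,\chi^x$, where $\star$ is a new idle direction fixed by $R$. This multiplies each $1-z_i$ by $p$, which gives the required responses.

The idle part of each input now has norm at least $\sqrt{1-u}$. A unitary on the idle subspace makes its $\star$ coefficient exactly $\sqrt{1-u}$. These two unitaries commute with every arm and can be absorbed into $R$. ∎

### A.2 Proof of Lemma 2

Take $u=\epsilon^2/m$ for a small absolute constant $\epsilon$. Label the arms $1,\dots,n$, with $n\le m$.

**Step 1. Single-arm estimates.**

For arm $j$, let $z_j$ be its response, and put
$$\Omega_j^x=\hat V^{(j)}\chi^x,\qquad d_j=R\Omega_j^1-\Omega_j^0 .$$
Then $\|d_j\|^2=2\operatorname{Re}(1-z_j)\le2h$ and $\|\Omega_j^x-\star e\|\le\sqrt{2u}$. Since $h\le u$,
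$$\|R\star-\star\|=\|R^\dagger\star-\star\|=O(\sqrt u).\tag{7}$$

Put $r=\langle\star,R\star\rangle$. Expanding $z_j$ and using (7) gives $z_j=(1-u)r+O(u)$. So $|1-r|=O(u)$.

Put $\nu_j=\langle\star e,d_j\rangle$. Since $\langle\Omega_j^0,d_j\rangle=z_j-1$, we have
$$|\nu_j|\le h+2\sqrt{uh}\le3\sqrt{uh}.$$

**Step 2. One round.**

Use the workspace $\mathbb C\star\oplus\bigoplus_j\mathcal K_j$, where $\mathcal K_j$ is a copy of $\star^\perp$. Its probing part has index $j$. Its idle part has index $\bot$ and an ancilla label $j$. Let $R_j$ act as $R$ on $\mathbb C\star\oplus\mathcal K_j$ and as the identity elsewhere.

Controlled on a string $x\in\{0,1\}^n$, prepare the normalization of
$$\sqrt{1-u}\,\star+\sqrt u\sum_j\xi_j^{x_j}.$$
Make one query, and then apply $R_1^{x_1},\dots,R_n^{x_n}$ in this order. We calculate with the unnormalized vector, whose squared norm is $Z=1+(n-1)u$.

Just before step $j$, the component in $\mathbb C\star\oplus\mathcal K_j$ has the form $\Omega_j^{x_j}+\star\beta_j$. Here $\beta_j$ is a vector in the environments. It depends only on $x_1,\dots,x_{j-1}$, and environments $j,\dots,n$ are in state $e$ in it.

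Indeed, $\beta_1=0$, and $\beta_{j+1}=\beta_j$ if $x_j=0$. If $x_j=1$, the component becomes $\Omega_j^0+d_j+(R\star)\beta_j$. Then
$$\beta_{j+1}=r\beta_j+\nu_je^{\otimes n}+f_j,$$
where $\|f_j\|\le\sqrt{2h}$. In $f_j$, environment $j$ is orthogonal to $e$ and all others equal $e$. The vectors $f_j$ are therefore mutually orthogonal. Since $|r|\le1$,
$$\|\beta_j\|\le3m\sqrt{uh}+\sqrt{2mh}=O(\sqrt{mh}).$$

**Step 3. The other arms barely affect arm $k$.**

Fix all bits except $x_k$. Let $\zeta$ be the inner product of the normalized final states for $x_k=0$ and $x_k=1$. Steps after $k$ do not change it. After step $k$, the unnormalized states differ by $d_k+(R\star-\star)\beta_k$. Thus
$$Z(\zeta-1)=(z_k-1)+\langle\star\beta_k,d_k\rangle-\langle d_k,(R\star)\beta_k\rangle+(r-1)\|\beta_k\|^2 .$$
For the third term we used
$$\langle\Omega_k^0,\star\beta_k\rangle=\langle\Omega_k^1,\star\beta_k\rangle=\langle R\Omega_k^1,(R\star)\beta_k\rangle .$$

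Environment $k$ equals $e$ in $\beta_k$, so the second term has modulus at most $|\nu_k|\|\beta_k\|$. The third has modulus at most $(|\nu_k|+\|d_k\|\|R\star-\star\|)\|\beta_k\|$. Both are $O(h\sqrt{mu})$, and the fourth is $O(hmu)$. Therefore, uniformly in the other bits,
$$\zeta=z_k+O(\epsilon h).$$

**Step 4. Readout.**

Start the control qubits in $|+\rangle^{\otimes n}$. Run $N=\lfloor\epsilon/h\rfloor\ge\epsilon/(2h)$ rounds, each with a fresh workspace. On qubit $k$,
$$\langle X\rangle+\mathrm i\langle Y\rangle=\mathbb E\,\zeta^N=1+N(z_k-1)+O(\epsilon^2),$$
where the expectation is over the other bits.

Measure all qubits in the $X$ basis, or all in the $Y$ basis, and repeat $O(\epsilon^{-4}\log(2m/\delta))$ times. By Hoeffding's inequality, all these expectations are estimated to within $\epsilon^2$ with probability at least $1-\delta$. This determines every $z_k$ to within $O(\epsilon h)$, which is at most $h/40$ for small $\epsilon$. ∎

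### A.3 Proof of Lemma 3

**Step 1. The test.**

Let $L=\lceil4/s\rceil$. Prepare a counter in the state
$$|c\rangle=\frac{|0\rangle}{\sqrt2}+\frac1{\sqrt{2L}}\sum_{n=1}^L|n\rangle .$$
If the index is $k\ne\bot$ and the counter is $n$, probe arm $k$ with $n$ fresh copies of $\phi$. To each output apply a unitary that sends $\phi'$ to a blank state. This uses $L$ queries, some of them idle. The trial *passes* if the counter is still in state $|c\rangle$ and all probe registers are blank.

For an arm other than $k^*$, let $v=(\phi'^\dagger\otimes I)V\phi$ and $b=\langle e,v\rangle$. Then $\|v\|\le1$ and $|1-b|\ge s$. The passing component is
$$\frac12\Big(e^{\otimes L}+\frac1L\sum_{n=1}^Lv^{\otimes n}\otimes e^{\otimes(L-n)}\Big).$$
Its squared norm is at most $\frac12+\frac1{2L}\big|\sum_{n=1}^Lb^n\big|\le\frac12+\frac1{Ls}\le\frac34$.

The *test* runs $\ell$ trials and passes if all of them pass. Choose $\ell=O(\log(2m))$ so that
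$$\sqrt2\,(3/4)^{\ell/2}\le\varepsilon:=1/(32q).$$
For small enough $c_1$, we also have $\ell L\gamma\le\varepsilon$.

Before measurement, the test is an isometry $|k\rangle\mapsto|k\rangle t_k$, where $t_k$ includes the workspace and environments. The vector $t_\bot$ always passes. Define the *ideal test* by replacing $t_{k^*}$ with $t_\bot$, and each other $t_k$, $k\in\mathcal S$, with its normalized failing part.

Project every environment of $k^*$ onto $e$. This can only lower the probability of any outcome. In a trial of $k^*$, the projected probes multiply the counter state $|n\rangle$ by $a^n$. So the projected $t_{k^*}$ is within $\ell L\gamma$ of $t_\bot$.

The projected test is thus a contraction within $\varepsilon$ of the ideal test in operator norm. Applying it to a classical index proves the last claim of the lemma.

**Step 2. The ideal run.**

The map (3) is an isometry, because
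$$\langle\upsilon\wedge\bot,k\wedge\bot\rangle=q^{-1},\qquad \langle\upsilon\wedge k,\upsilon\wedge k'\rangle=\mathbb 1\{k=k'\}-q^{-2}.$$

Suppose the kept register is $\psi=x|\bot\rangle+y|k^*\rangle$. Put $\upsilon'=\upsilon-q^{-1}|k^*\rangle$. Then (3) produces
$$\frac1{\sqrt2}\Big[(x-y/q)\,|\bot,\bot\rangle+(y+x/q)\,k^*\wedge\bot+\upsilon'\wedge\psi\Big].$$

In the last term exactly one register fails. The other register holds $\psi$, unentangled from everything else, since the ideal test treats $\bot$ and $k^*$ identically.

In the first two terms both registers pass. This outcome has probability $(1+q^{-2})/2$, and it rotates $\psi$ by the angle $\arctan(1/q)$.

By Markov's inequality, $q$ rotations occur within $4q$ rounds with probability at least $1/2$. Their total angle lies in $[\pi/4,1]$. So the ideal run returns $k^*$ with probability at least $1/4$.

**Step 3. The actual run.**

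Defer all measurements. The projected and ideal runs are products of contractions that differ in at most $8q$ factors. Their final vectors are therefore within $8q\varepsilon=1/4$ of each other. The actual success probability is at least $(1/2-1/4)^2=1/16$. The cost is at most $8q\ell L$. ∎

## B Upper Bound Proofs

### B.1 Proof of Theorem 1 and the Upper Bounds in Theorem 3

**From blocks to all arms.** Suppose that $t$ queries suffice for each of two tasks:

- finding the best arm with probability $1/16$ in a block of $b$ arms that contains it;
- deciding with error at most $1/3$ whether a given arm is the best.

Cover the arms by $\lceil K/b\rceil$ blocks of size $b$, and run the first routine 64 times on each. This gives $O(K/b)$ candidates, which include the best arm with probability at least $0.98$.

Median elimination finds a $1/4$-optimal arm among $n$ Bernoulli arms with probability $0.9$ using $O(n)$ samples (Even-Dar, Mannor, and Mansour 2002). Apply it to the candidates, using the second routine as the reward. This gives $Q=O(Kt/b)$.

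**Using `MultiEst`.** Lemmas 1 and 2 provide both routines, with $b=m$ and $t=O(m\log(2m)/\kappa_m)$. This proves the first claim of Theorem 1.

Let $c_2=\max\{2,4/c_1\}$. If $\kappa_m\le c_2\gamma\log(2m)$, then $\gamma/(\gamma+\kappa_m)=\Omega(1/\log(2m))$. In this case the first claim implies the second.

**Using `Sieve`.** Otherwise $\gamma<\kappa_m/2\le1$. Write $A_1=\sqrt{1-\gamma}\,U$ with $U$ an isometry. Then
$$\|I-A_0^\dagger U\|\ge\sigma-\gamma\ge\kappa_m/2 .$$
The numerical radius of an operator is at least half its norm. So some unit $\phi$ satisfies $|1-\langle U\phi,A_0\phi\rangle|\ge s:=\kappa_m/4$.

Apply Lemma 3 with $\phi'=U\phi$ and
$$q=\left\lfloor\min\left\{\sqrt m,\ \frac{c_1s}{\gamma\log(2m)}\right\}\right\rfloor\ge1 .$$
With $b=q^2$, this gives
$$Q=O\left(\frac{K\log(2m)}{qs}\right)=O\left(\frac{K\log(2m)}{\sqrt m\,\kappa_m}+\frac{K\gamma\log^2(2m)}{\kappa_m^2}\right)=O(T_m\log^2(2m)).$$

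**Theorem 3.** Under (5), put $\phi'=A_1\phi$. Since $A_0\phi\neq\phi'$ and $\|A_0\phi\|\le1$, we have $s=|1-\langle\phi',A_0\phi\rangle|>0$. Apply Lemma 3 with $\gamma=0$ and $q=\lfloor\sqrt m\rfloor$. In either case of the theorem, $Q=O(K)$ follows from Theorem 1 with $m=1$. ∎

### B.2 Proof of the Upper Bound in Theorem 4

Constants may depend on $F$. Let $\kappa_m(\Delta)$ denote (2) for the angles $0$ and $\Delta\le\pi/2$.

**Step 1. Lower bounds on $\kappa_m(\Delta)$.**

Write $\kappa=\kappa_m(\Delta)$. Let $W$ be optimal, and put $M=(W-W^\dagger)/(2\mathrm i)$. Since $\|e^{\mathrm i\Delta Y}-F^\dagger WF\|\le\kappa$, taking imaginary parts gives
$$\|Y\sin\Delta-F^\dagger MF\|\le\kappa .$$

Also $|\langle e,Me\rangle|\le\kappa$. Subtracting $\langle e,Me\rangle I$ from $M$ gives
$$\sin\Delta\cdot\operatorname{dist}(Y,\mathcal L)\le2\kappa .$$

Both $\|We-e\|$ and $\|W^\dagger e-e\|$ are at most $\sqrt{2\kappa/m}$, and hence so is $\|Me\|$. Compressing $M$ to $e^\perp$ gives
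$$\sin\Delta\cdot\operatorname{dist}(Y,\mathcal L_0)\le\kappa+2\sqrt{2\kappa/m}.$$
Therefore
$$\kappa_m(\Delta)=\Omega(\Delta)\ \text{ if }Y\notin\mathcal L,\qquad \kappa_m(\Delta)=\Omega(\min\{\Delta,m\Delta^2\})\ \text{ if }Y\notin\mathcal L_0.\tag{8}$$

**Step 2. One batch.**

Suppose $n$ arms survive, with intervals of length $\Delta$. Rotating each probe by a known angle moves every interval to $[0,\Delta]$. To halve the intervals, it suffices to estimate each angle to within $\Delta/4$. Let $\delta'$ be the allowed failure probability, and put $\ell=\log(2K/\delta')$.

Direct sampling does this in $O(n\ell/\Delta^2)$ queries. By assumption, some output observable has mean $a+b\sin2\theta+c\cos2\theta$ on the probe $|0\rangle$, with $c\ne0$. On the probe $|+\rangle$ its mean is $a+b\cos2\theta-c\sin2\theta$. These two means determine $(\cos2\theta,\sin2\theta)$ through a fixed invertible affine map.

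Now put $m'=\min\{m,n\}$ and $\kappa=\kappa_{m'}(\Delta)$. We show that $O(n\ell/\kappa)$ queries also suffice. Take the tester of Lemma 1 for the two endpoints, with $u=c_0/m'$ and $h=u\kappa/12$. Its response at angle $\theta$ is
$$z(\theta)=(1-u)r+\sqrt{u(1-u)}\Big(\langle\star e,R\hat V_\theta\xi^1\rangle+\langle\hat V_\theta\xi^0,R\star e\rangle\Big)+u\langle\hat V_\theta\xi^0,R\hat V_\theta\xi^1\rangle .$$
The vectors $\hat V_\theta\xi^x$ and their derivatives have norm at most one and have no $\star$ component. By (7), $|z''(\theta)|=O(u)$. So on $[0,\Delta]$, the function $z$ is within $O(u\Delta^2)$ of its linear interpolant.

If $\kappa\ge c_3\Delta^2$ for a large enough constant $c_3$, this error is at most $h/20$. Every response then satisfies $|1-z|\le2h\le u$, and Lemma 2 estimates it to within $h/20$. The interpolant has slope of modulus $h/\Delta$, so each angle is determined to within $\Delta/10$. The cost is $\lceil n/m'\rceil\cdot O(m'\ell/\kappa)=O(n\ell/\kappa)$.

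If $\kappa<c_3\Delta^2$, direct sampling already costs $O(n\ell/\kappa)$.

By (8), a batch in the three cases of the theorem therefore costs, respectively,
$$O\Big(\frac{n\ell}\Delta\Big),\qquad O\Big(\ell\Big[\frac n\Delta+\frac n{m\Delta^2}+\frac1{\Delta^2}\Big]\Big),\qquad O\Big(\frac{n\ell}{\Delta^2}\Big).$$

**Step 3. Sum over batches.**

Give batch $j$ failure probability $\delta/(2j^2)$. With probability at least $1-\delta$, all intervals are correct, and the best arm is never removed. Arm $k\geq2$ then enters only batches with $\Delta\ge\Delta_k/2$. Every batch has $\Delta\ge\Delta_2/2$, so there are $O(\log(4/\Delta_2))$ batches. Summing the geometric series proves the bound. ∎

## C Lower Bound Proofs

For an algorithm with at most $T$ queries,
$$\sum_kU_k\le T,\qquad \sum_kN_k\le mT,\qquad U_k\le N_k\le T.\tag{9}$$

### C.1 Proof of Lemma 4

Stop the algorithm without output if it tries to load $k$ more than $N=\lfloor20N_k\rfloor$ times. On the reference, this happens with probability at most $1/20$.

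Purify all measurements, and treat the other arms as part of the algorithm. Pad with idle calls. The computation is now a sequence of $N$ calls to arm $k$, separated by isometries that neither depend on this arm nor touch its environments.

Let $\psi$ be the state on the reference. Let $\varphi$ be the state on the alternative, with $W$ applied to each environment of arm $k$ as it is created. Then $\|\varphi\|\le1$. We track
$$\|\psi-\varphi\|^2=1+\|\varphi\|^2-2\operatorname{Re}\langle\psi,\varphi\rangle ,$$
which starts at zero and changes only at calls.

Let $\Pi$ project onto index $k$, and put $E=I-V_1^\dagger W^\dagger WV_1$. A call preserves the index. It therefore increases the squared distance by at most
$$-\langle\Pi\varphi,E\,\Pi\varphi\rangle+2\|\Pi\psi\|\,\|(I-C)\Pi\varphi\|+2|1-w| .$$
By $2ab\le\lambda a^2+b^2/\lambda$ and (4), this is at most $\lambda\|\Pi\psi\|^2+2\eta$. At the end, therefore,
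$$\|\psi-\varphi\|^2\le\lambda U_k+40\eta N_k .$$

Let $P$ project onto the event that the output is an arm other than $k$. Then $\|P\psi\|^2\ge0.45$. Also $\|P\varphi\|^2\le1/3$, since $P$ commutes with the contractions on the environments. Hence
$$\|\psi-\varphi\|^2\ge\big(\sqrt{0.45}-\sqrt{1/3}\big)^2>1/125 .\qquad∎$$

### C.2 Damping

**Lemma 5.** *Suppose $\|A_1\|^2\le1-\gamma$ with $\gamma>0$. If a contraction $W$ satisfies $\|I-C\|\le x$ for some $x>0$, then $(V_0,V_1)$ is $(4x\sigma/\gamma,\ 2|1-w|)$-close.*

*Proof.* Let $t=\min\{1,x/\sigma\}$ and $W'=(1-t)W+t\,ee^\dagger$. Its parameters satisfy $|1-w'|\le|1-w|$ and
$$\|I-C'\|\le(1-t)x+t\sigma\le2t\sigma .$$
By convexity, every unit $\phi$ has
$$\|W'V_1\phi\|^2\le1-t+t\|A_1\phi\|^2\le1-t\gamma .$$
So (4) holds with $\lambda=4t\sigma^2/\gamma\le4x\sigma/\gamma$. ∎

### C.3 Proof of Theorem 2 and the Lower Bounds in Theorem 3

**Averaging.** Run a correct $Q$-query algorithm on the reference in which every arm equals $V_0$. At least $K/2$ arms are each output with probability at most $1/2$. Lemma 4 applies to each of these arms. Summing and using (9) shows that every $(\lambda,\eta)$-close pair has
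$$Q=\Omega\big(K/(\lambda+m\eta)\big).\tag{10}$$

**The first term.** Write $\kappa=\kappa_m$, and let $W$ be optimal in (2). It satisfies (4) with $\lambda=\kappa\sqrt m$ and $\eta=2\kappa/\sqrt m$. Thus $Q=\Omega(K/(\kappa\sqrt m))$.

**The second term.** Let $V_1$ have fault rate $\gamma>0$. We first show that $\sigma=O(\kappa+\gamma)$.

Every unit $\phi$ has $\|A_0\phi\|\ge|\langle A_0\phi,A_1\phi\rangle|\ge1-\sigma$. So $\|J_0\|^2\le2\sigma$, while $\|J_1\|^2=\gamma$. The components of $We$ and $W^\dagger e$ orthogonal to $e$ have norm at most $\sqrt{2\kappa}$. Now expand
$$C=wA_0^\dagger A_1+J_0^\dagger W(A_1\otimes e)+(A_0\otimes e)^\dagger WJ_1+J_0^\dagger WJ_1 .$$
This gives
$$\sigma\le2\kappa+2\sqrt{\kappa\sigma}+\sqrt{2\kappa\gamma}+\sqrt{2\sigma\gamma},$$
and hence $\sigma=O(\kappa+\gamma)$.

By Lemma 5, the pair is $(4\kappa\sigma/\gamma,\,2\kappa/m)$-close. Then (10) gives
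$$Q=\Omega\left(\frac K\kappa\cdot\frac\gamma{\gamma+\kappa}\right).$$
This completes the proof of Theorem 2.

**Theorem 3.** The bound $\Omega(K/\sqrt m)$ follows from Theorem 2 and $\kappa_m\le2$.

Suppose no probe satisfies (5). Take $W=ee^\dagger$, so that $w=1$ and $C=A_0^\dagger A_1$. Let $\phi\in\ker(I-A_1^\dagger A_1)$. Then $A_0\phi=A_1\phi$, and this vector has norm $\|\phi\|$. Since $A_0$ is a contraction,
$$C\phi=A_0^\dagger A_0\phi=\phi .$$
Thus $\ker(I-A_1^\dagger A_1)\subseteq\ker(I-C)$. In finite dimensions, this implies (4) with $\eta=0$ and some finite $\lambda$. By (10), $Q=\Omega(K)$. ∎

### C.4 Proof of the Lower Bound in Theorem 4

Stop the algorithm after $T$ queries, and take the given instance as the reference. For each $k\ge2$, raise $\theta_k$ by some $\Delta\in(\Delta_k,2\Delta_k]$ that keeps it below $\pi/2$. Arm $k$ is best in this alternative, so the probability conditions of Lemma 4 hold.

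For this pair of arms,
$$\|I-C\|=\|e^{\mathrm i\Delta Y}-F^\dagger WF\| .$$
Lemma 5 applies with $\sigma\le2$ and a constant $\gamma>0$ determined by $F$. We make three choices of $W$.

1. **In every case**, take $W=I$. Then $\lambda=O(\Delta_k)$ and $\eta=0$, so $U_k=\Omega(\Delta_k^{-1})$. By (9), $T=\Omega(\sum_k\Delta_k^{-1})$.

2. **If $Y\in\mathcal L$**, write $Y=F^\dagger MF$ with $\langle e,Me\rangle=0$, and take $W=e^{\mathrm i\Delta M}$. The first-order terms cancel, so both $\|I-C\|$ and $|1-w|$ are $O(\Delta_k^2)$. Since $U_k\le N_k$, Lemma 4 gives $N_k=\Omega(\Delta_k^{-2})$. By (9),
$$T=\Omega\Big(\Delta_2^{-2}+\frac1m\sum_k\Delta_k^{-2}\Big).$$

3. **If $Y\in\mathcal L_0$**, make the same choice with $Me=0$. Then $w=1$, so $\eta=0$ and $U_k=\Omega(\Delta_k^{-2})$. By (9), $T=\Omega(\sum_k\Delta_k^{-2})$.

Together these give $T=\Omega(H_m)$ in each case. ∎
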